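\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}
\LinesNumbered

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
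\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\KL}{KL}

\title{Clustering and Sampling Is Near-Minimax\\ Dataset Distillation for Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dataset distillation is posed as a bi-level problem: choose $K$ synthetic examples so that a given architecture, trained on them, has small risk. Scalable disentangled methods instead cluster the data and decode weighted representatives. They are known to be consistent, but consistency does not say what is lost by giving up the bi-level problem. We answer this question for every data distribution, in the worst case over architectures. The data lie in a compact metric space of diameter at most one, an architecture of size $p$ is a family of at most $e^p$ losses that are $1$-Lipschitz in the data, and training is exact empirical risk minimization. Let $\sB(K,p)$ be the optimal excess risk in the bi-level problem for the hardest architecture of size $p$. We prove that there is one clustering such that $K\cdot\mathrm{poly}(\log(K/\eps),1/\eta)$ weighted points, sampled independently from its cells, give expected excess risk at most $(1+\eta)\sB(K,p)+\eps$ for every architecture of every size $p\ge\log(9K)$. The overhead is independent of the dimension, the number of examples and $p$, and such schemes cannot avoid an overhead of order $\log K$. For a finite training set, a suitable clustering is obtained in polynomial time from an approximately optimal quantizer, with overhead polylogarithmic in the number of examples. We also determine $\sB(K,p)$, up to an additive $\eps$ and powers of $\log(K/\eps)$ in the error and the budget. It is $\min\{1,\sqrt{p/K}\}$ times the largest quantization error of a pushforward of the data by $e^{p/K}\mathrm{poly}(K/\eps)$ Lipschitz features.
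\end{abstract}

\section{Introduction}

\emph{Dataset distillation} replaces a training set by a few synthetic examples on which a model can be trained almost as well \citep{wang}. Two kinds of method are in use. Bi-level methods optimize the examples through the training of a chosen architecture. Disentangled methods summarize the data distribution, often by clustering, and generate examples from the summary. The second kind scales to large datasets, but it solves a different problem from the one that was posed. This paper measures the cost of that substitution.

\subsection{The value of the bi-level problem}

Let $(\gX,\rho)$ be a compact metric space of diameter at most $1$. Its points may be images, latent codes or labelled examples. The data distribution is a Borel probability measure $\mu$ on $\gX$. We write $\mu f=\int f\,\mathrm d\mu$, and $\Lip$ for the set of $1$-Lipschitz functions $\gX\to\R$.

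We identify a model with its loss function. An \emph{architecture of size $p$} is a nonempty set $\gF\subset\Lip$ with $|\gF|\le e^p$. For example, a network with $b$ trainable bits on top of any frozen backbone has size $b\log2$, provided its losses are $1$-Lipschitz. A distilled dataset is an element of $\gP_K$, the set of probability measures on $\gX$ supported on at most $K$ points. Training on $\nu\in\gP_K$ has excess risk
\[
 \gE(\gF,\nu)=\max\Big\{\mu f: f\in\argmin_{f'\in\gF}\nu f'\Big\}-\min_{f\in\gF}\mu f .
\]
Our bounds hold for any other way of breaking ties as well. The bi-level problem is to minimize $\gE(\gF,\nu)$ over $\nu$. This is the objective in \citet[Eq.~(1)]{tan}, with the risk evaluated under $\mu$. Its value on the hardest architecture of size $p$ is
\begin{equation}\label{eq:B}
 \sB(K,p)=\sup_{\gF\text{ of size }p}\ \inf_{\nu\in\gP_K}\gE(\gF,\nu).
\end{equation}
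The order of the quantifiers favours the distiller. It knows both $\mu$ and $\gF$, has unlimited computation, chooses the weights, and may place points outside the support of $\mu$. There is no worst case over the data: $\sB$ is a function of the given $\mu$.

\subsection{Disentangled methods and quantization}

Disentangled distillation was introduced by \citet{yin}, and \citet{su} based it on clustering in the latent space of a diffusion model. Our starting point is the work of \citet{tan}, who interpret this clustering as optimal quantization and weight each point by the mass of its cell. They prove that a reverse diffusion started from an optimal $K$-point quantizer in $\R^d$ integrates Lipschitz functions with error $O(K^{-1/d})$. This establishes consistency, but gives no comparison with the bi-level optimum, and the rate is uninformative in high dimension. Other analyses treat particular models, such as regression and two-layer networks \citep{izzo,kinoshita}. Recent benchmarks ask whether distilled sets improve on subsets of the data at all \citep{dey,mittal}.

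The closest mathematical results concern the two ends of the range of $p$. For a \emph{single} Lipschitz function, randomized integration on the unit cube has optimal error of order $K^{-1/2-1/d}$ \citep{bakhvalov}. Sampling from quantization cells is analysed by \citet{corlay}, and \citet{axiotis} prove related upper bounds for data selection. For general measures, \citet{dereich} bound the optimal error above by quantization errors and below by their consecutive differences. These bounds need not match. For \emph{all} Lipschitz functions at once, the optimal integration error is the quantization error \citep{graf}, which \citet{boedihardjo} compares with the error of empirical measures. We know of no earlier characterization of \eqref{eq:B} for general data, and no earlier method shown to compete with it.

Our contributions are the following. All are in the model above, with $p\ge\log(9K)$.
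\begin{enumerate}
\item Theorem~\ref{thm:main} shows that clustering and sampling attains $(1+\eta)\sB(K,p)+\eps$ with $K\cdot\mathrm{poly}(\log(K/\eps),1/\eta)$ points. One scheme serves all $p$, and there is no assumption on $\mu$ or on the dimension.
\item Theorem~\ref{thm:formula} expresses $\sB(K,p)$, up to logarithmic factors and an additive $\eps$, as an optimal quantization error of pushforwards of $\mu$. Quantization thus gives lower bounds for all distillation methods, as well as upper bounds.
\item Theorem~\ref{thm:alg} gives a polynomial-time scheme for a training set of $m$ examples, with extra powers of $\log m$ in the overhead. It keeps the cells and weights of a quantizer and replaces the centres by random members of the cells.
\end{enumerate}
These are minimax statements. For a particular architecture, bi-level optimization can do much better than $\sB(K,p)$.

Section~\ref{sec:bg} introduces the objects that we need, and Section~\ref{sec:main} states the theorems and outlines the argument. Section~\ref{sec:examples} computes examples and shows which restrictions are necessary. The main proofs are in the appendices.

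\section{Background}\label{sec:bg}

Logarithms are natural. The symbols $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$ and $\gtrsim$ hide universal constants unless stated otherwise. We write $\mu_C$ for $\mu$ conditioned on $C$, and $A^r=\{x\in\gX:\rho(x,A)<r\}$.

\subsection{Optimal quantization of pushforwards}

The quantization error of order one of a probability measure $\pi$ on a metric space is
\[
 e_K(\pi)=\inf_{z_1,\dots,z_K}\int\min_k \mathrm{dist}(x,z_k)\,\pi(\mathrm dx).
\]
A model of bounded size cannot see all of the geometry of $\gX$. The next definition limits what is seen.

\begin{definition}[Pushforward quantization error]
Let $\sQ(K,s)$ be the supremum of $e_K(\Phi_\#\mu)$ over all feature maps $\Phi=(\phi_1,\dots,\phi_N)$ with $\phi_j\in\Lip$ and $N\le e^s$. Here $\R^N$ carries the maximum norm.
\end{definition}
Each such $\Phi$ is $1$-Lipschitz, so $\sQ(K,s)\le e_K(\mu)$.

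\subsection{Stratified sampling}

A \emph{scheme} $\gS=(C_i,n_i)_i$ consists of a finite Borel partition of $\gX$, up to a null set, into cells of mass $w_i=\mu(C_i)>0$, together with integers $n_i\ge1$. It has $|\gS|=\sum_in_i$ points, and outputs
\[
 \hat\mu=\sum_i\frac{w_i}{n_i}\sum_{j=1}^{n_i}\delta_{Y_{ij}},\qquad Y_{ij}\sim\mu_{C_i}\text{ independent}.
\]
We measure its quality by
\[
 \sD(\gS,p)=\sup_{\gF\text{ of size }p}\E\max_{f\in\gF}(\mu f-\hat\mu f).
\]

\begin{proposition}\label{prop:erm}
Every architecture of size $p$ satisfies $\E\,\gE(\gF,\hat\mu)\le\sD(\gS,p)$. In particular, $\sB(|\gS|,p)\le\sD(\gS,p)$.
\end{proposition}
\begin{proof}
If $f$ minimizes $\hat\mu f$ and $f^*$ minimizes $\mu f$, then $\mu f-\mu f^*\le(\mu f-\hat\mu f)+(\hat\mu f^*-\mu f^*)$. The last term has mean zero.
\end{proof}

\subsection{Expanding cells}

In high dimension, a small number of cells cannot have small diameters. We ask only that Lipschitz functions be nearly constant on each cell. This follows from expansion, as in \citet{gromov}.

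\begin{definition}
Let $\mu$ have finite support. A nonempty set $C\subset\supp\mu$ is \emph{$(r,s)$-expanding} if every $A\subset C$ with $\mu_C(A^r)\le1/2$ satisfies $\mu_C(A)\le e^{-s}\mu_C(A^r)$.
\end{definition}
The property becomes stronger as $s$ grows. A set of diameter less than $r$ has it for all $s$.

\begin{proposition}\label{prop:tail}
Let $C$ be $(r,s)$-expanding, let $f\in\Lip$ have median $\med f$ under $\mu_C$, and put $Z=|f-\med f|/r$. Then $\mu_C\{Z>1+t\}\le e^{-st}$ for $t\ge0$. Consequently $\int e^{s(Z-1)_+/2}\,\mathrm d\mu_C\le2$.
\end{proposition}
\begin{proof}
Let $A_j=\{x\in C:f(x)>\med f+jr\}$. Then $\mu_C(A_0)\le1/2$ and $A_j^r\cap C\subset A_{j-1}$, so $\mu_C(A_j)\le e^{-js}/2$. Argue in the same way for $-f$ and take $j=\lceil t\rceil$.
\end{proof}

\section{Disentangled Distillation Is Near-Minimax}\label{sec:main}

Our main result compares one scheme, chosen without reference to any architecture, with the bi-level optimum at every model size.

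\begin{theorem}\label{thm:main}
Let $\mu$ be a probability measure on a compact metric space of diameter at most $1$. Let $K\ge1$ and $\eta,\eps\in(0,1/2)$, and put $\ell=\log(9K/\eps)$. There is a scheme $\gS$ with $|\gS|=O(K\eta^{-6}\ell^{26})$ such that, for every $p\ge\log(9K)$ and every architecture $\gF$ of size $p$,
\begin{equation}\label{eq:main}
 \E\,\gE(\gF,\hat\mu)\le\sD(\gS,p)\le(1+\eta)\,\sB(K,p)+\eps .
\end{equation}
\end{theorem}

Thus knowing the architecture, synthesizing points and optimizing weights are together worth at most a polylogarithmic factor in the size of the dataset, in the minimax sense. The leading constant matters here. For large models in high dimension, multiplying $K$ by a logarithm may hardly change $\sB(K,p)$, so a constant-factor loss in the error could not be repaired by adding points. We have not optimized the exponents, and the bound on $|\gS|$ is not a practical prescription.

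The second result says what the common value is.

\begin{theorem}\label{thm:formula}
There is a universal constant $c_0\ge1$ such that the following holds. Take $\mu,K,\eps,\ell$ as in Theorem~\ref{thm:main} and $p\ge\log(9K)$. Put
\[
 \beta=\min\{1,\sqrt{p/K}\},\qquad s=p/K+c_0\ell,\qquad K'=2\lceil41K\ell\rceil .
\]
Then
\[
 \sB(K',p)\lesssim\ell\,\big(\beta\,\sQ(K,s)+\eps\big)
 \qquad\text{and}\qquad
 \beta\,\sQ(K',s)\lesssim\ell^4\big(\sB(K,p)+\eps\big).
\]
\end{theorem}

The governing ratio is $p/K$, the capacity of the model per distilled point. Below one, the errors of different points average out, which gives the factor $\beta$. Above one, the model can spend $p/K$ nats on locating each distilled point, and the error is that of quantizing about $e^{p/K}$ features.

\paragraph{Outline of the proof.}
The first stage loses logarithms. We extract expanding cells greedily. Whenever no cell of a given radius remains, every point of $\gX$ has a short description that places it far from almost all of the remaining data. Such descriptions give hard architectures, so the cost of the clustering is bounded in terms of $\sB$. This proves Theorem~\ref{thm:formula}, and also Theorem~\ref{thm:main} when $p$ is at most $K$ times a polylogarithmic factor.

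The second stage removes the loss for larger $p$. Suppose an architecture overfits our sample of about $n\gg K$ points by an amount $V$. The overfitting model carries only about $p/n$ nats about a typical sample point $y$. Its conditional mean given $y$ agrees with its overall mean on most of the data, yet dips at $y$, by $V$ on average. We compress these conditional means into a dictionary $\gH$ of at most about $e^{p/K}$ functions. The minimum over all of $\gH$ dips everywhere and so has low risk. On any $K$ points it coincides with a minimum of only $K$ members, whose risk is higher by nearly $V$. Hence no distilled set of size $K$ can single out the good model.

\subsection{Algorithm: quantization followed by sampling}

The clustering in Theorem~\ref{thm:main} is not claimed to be efficiently computable. For a finite training set, an ordinary quantizer suffices. Algorithm~\ref{alg} cuts its cells into rings, as in the clustering coresets of \citet{chen}.

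\begin{algorithm2e}[t]
\caption{Distillation by quantization and sampling}\label{alg}
\KwData{A distribution $\mu$ on $m$ points, a budget $K$, tolerances $\eta,\eps$}
Put $\ell=\log(9Km/\eps)$, $M=\lceil41K\ell\rceil$ and $n=cK\eta^{-6}\ell^{25}$, with $c$ a large universal constant\;
Find $z_1,\dots,z_M$ with $\int\min_j\rho(x,z_j)\,\mu(\mathrm dx)\le10\,e_M(\mu)$\;
Let $r(x)$ be the least of $\eps,2\eps,4\eps,\dots$ that exceeds $\min\{1,2\min_j\rho(x,z_j)\}$\;
Split the Voronoi cells by the value of $r$, giving cells $C_i$ with masses $w_i$ and radii $r_i$\;
Draw $n_i=\lceil nw_ir_i/\sum_jw_jr_j\rceil$ independent points from each $\mu_{C_i}$, with weights $w_i/n_i$\;
\KwResult{The weighted sample $\hat\mu$}
\end{algorithm2e}

\begin{theorem}\label{thm:alg}
In the setting of Theorem~\ref{thm:main}, suppose that $\mu$ is supported on $m$ points. Algorithm~\ref{alg} runs in polynomial time, uses $O(K\eta^{-6}\log^{25}(9Km/\eps))$ points, and satisfies \eqref{eq:main} for every $p\ge\log(9K)$.
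\end{theorem}

\begin{remark}
These schemes have the encode, cluster and decode form of \citet{tan}. If a generator $G$ pushes a latent distribution forward to $\mu$, one samples from $\mu_{C_i}$ by drawing a latent from $G^{-1}(C_i)$ and decoding it. The theorems require this exact conditional sampling. They make no claim about a diffusion started from a centroid.
\end{remark}

\section{Examples and Limits}\label{sec:examples}

\subsection{Rates in low and high dimension}

\begin{corollary}\label{cor:rates}
Let $K$ be large and $p\ge\log(9K)$.
\begin{enumerate}[(a)]
\item Suppose balls of radius $t\le1$ centred in $\supp\mu$ have mass comparable to $t^k$. Up to powers of $\log K$ and constants depending on $\mu$,
\[
 \sB(K,p)\asymp K^{-1/k}\min\{1,\sqrt{p/K}\}.
\]
\item Let $\gX$ be a ball of diameter $1$ in $\R^d$, let $\mu$ be uniform on its boundary, and let $K\le e^d$. Up to powers of $\log(Kd)$,
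\[
 \sB(K,p)\asymp\min\{1,\sqrt{p/(Kd)}\}.
\]
\end{enumerate}
\end{corollary}

In (a), the classical quantization rate is the true rate once $p\ge K$, with the intrinsic dimension in the exponent. In (b), the classical quantization error stays of order one, but distillation succeeds when $Kd\gg p$, and plain random sampling attains the rate.

\subsection{What cannot be removed}

\begin{proposition}\label{prop:limits}
\begin{enumerate}[(a)]
\item If $p\le\log K$, then $\sB(K,p)=0$.
\item For every fixed $\nu\in\gP_n$, the supremum of $\gE(\gF,\nu)$ over architectures with two models is at least $e_n(\mu)$.
\item Let $\mu$ be uniform on $\{\pm1\}^d$ with the normalized Hamming metric, where $d$ is large. Let $K=2^{\lfloor d/2\rfloor}$ and $p=d$. If a scheme satisfies $\E\,\gE(\gF,\hat\mu)\le2\sB(K,p)+1/K$ for all $\gF$ of size $p$, then $|\gS|\gtrsim K\log K$.
\end{enumerate}
\end{proposition}

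By (a), the threshold of $9K$ models for our lower bounds is sharp up to the constant. By (b), randomness is essential: in Corollary~\ref{cor:rates}(a), any deterministic decoding of centroids loses a factor of about $\sqrt{K/p}$ when $p<K$. By (c), the overhead in Theorem~\ref{thm:main} cannot be made constant.

\section{Conclusion}

For Lipschitz losses and exact training, clustering and sampling matches the worst-case value of the bi-level problem to a factor $1+\eta$ and an additive $\eps$, with polylogarithmically more points. This holds for each data distribution and all architectures of size at least $\log(9K)$. A substantially larger gain from synthesis must therefore use properties of the model or the training algorithm beyond size and Lipschitz continuity.

The optimal overhead remains open. Our hard architectures use frozen features that depend on $\mu$, and it would be useful to know which standard networks are comparably hard. The corresponding theory for losses with higher smoothness is also open.

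\appendix

\section{Conventions and sampling bounds}\label{app:conv}

\paragraph{Reduction to finite support.}
Let $\mu'$ be the image of $\mu$ under a measurable map onto a finite $\eps$-net that moves points by at most $\eps$. Passing from $\mu$ to $\mu'$ changes $\sB$ by at most $2\eps$ and $\sQ$ by at most $\eps$. A scheme for $\mu'$ pulls back to a scheme for $\mu$ of the same size, and coupling the samples shows that $\sD$ changes by at most $2\eps$. It is therefore enough to prove Theorems~\ref{thm:main} and~\ref{thm:formula} for finitely supported measures, using $\eps/6$ for $\eps$ in Theorem~\ref{thm:main}. We assume finite support in Appendices~\ref{app:conv}--\ref{app:proofs}.

\paragraph{Notation.}
Fix $K$, $\eps\in(0,1/2)$ and any number $\ell\ge\log(9K/\eps)$, so that $\ell>2$. Put $M=\lceil41K\ell\rceil$. A radius is \emph{admissible} if it belongs to $\{\eps,2\eps,4\eps,\dots\}\cap[\eps,2]$. The largest admissible radius exceeds $1$.

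A \emph{clustering} is a partition of $\supp\mu$ into cells $C_i$ with admissible radii $r_i$. We write $r(x)=r_i$ on $C_i$ and call $q=\mu r$ the \emph{cost}. It is an \emph{$s$-clustering} if each $C_i$ is $(r_i,s)$-expanding. The \emph{intensity} of a scheme is the function $\lambda$ equal to $n_i/w_i$ on its $i$th cell. A scheme is \emph{$n$-dense} for a clustering if $\lambda\ge nr/q$ on $\supp\mu$. The scheme and the clustering need not have the same cells.

\begin{lemma}\label{lem:conc}
Let the cells of $\gS$ form an $s$-clustering of cost $q$, with $s\ge1$, and let $\gS$ be $n$-dense for it.
\begin{enumerate}[(a)]
\item If $\Psi_1,\dots,\Psi_N$ are functions of the sample that are $(w_i/n_i)$-Lipschitz in each $Y_{ij}$, then
\[
 \E\max_k(\Psi_k-\E\Psi_k)\lesssim q\Big(\sqrt{\tfrac{\log N}{n}}+\tfrac{\log N}{n}\Big).
\]
In particular, $\sD(\gS,p)\lesssim q\sqrt{p/n}$ for $p\le n$.
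\item For all $p$, $\sD(\gS,p)\le3q+2q(p+|\gS|)/(ns)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $b_i=w_ir_i/n_i$. Then $b_i\le q/n$ and $\sum_in_ib_i=q$.

(a) Reveal the $Y_{ij}$ one at a time. Given the past, the martingale increment of $\Psi_k$ at $Y_{ij}$ is a centred $(w_i/n_i)$-Lipschitz function of $Y_{ij}$. By Proposition~\ref{prop:tail} it has exponential tails at scale $O(b_i)$. Its log-moment generating function at $t$ is thus $O(t^2b_i^2)$ whenever $|t|b_i$ is below a small constant. Summing gives $\log\E e^{t(\Psi_k-\E\Psi_k)}\lesssim t^2q^2/n$ whenever $|t|q/n$ is below that constant. For such $t>0$ the expected maximum is at most $t^{-1}\log N+O(tq^2/n)$. Now optimize over $t$.

(b) For $f\in\Lip$, let $Z_{ij}$ be the variable $Z$ of Proposition~\ref{prop:tail} for the cell $C_i$, evaluated at $Y_{ij}$. The mean and median of $f$ on $C_i$ differ by at most $2r_i$. Hence
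\[
 \mu f-\hat\mu f\le3q+\frac qn\sum_{i,j}(Z_{ij}-1)_+,\qquad \E\exp\Big(\frac s2\sum_{i,j}(Z_{ij}-1)_+\Big)\le2^{|\gS|}.
\]
By Jensen's inequality, the expected maximum of the sum over $e^p$ functions is at most $2(p+|\gS|)/s$.
\end{proof}

\section{Lower bounds from witnesses}

All our hard architectures consist of one good model and many decoys.

\begin{lemma}\label{lem:decoy}
Let $g\in\Lip$ and $\gG\subset\Lip$ with $|\gG|+1\le e^p$. Suppose that $\mu f\ge\mu g+\Delta$ for all $f\in\gG$, and that for each $\nu\in\gP_K$ some $f\in\gG$ has $\nu f\le\nu g$. Then $\sB(K,p)\ge\Delta$.
\end{lemma}
\begin{proof}
Take $\gF=\{g\}\cup\{f-\tau:f\in\gG\}$ with $\tau>0$. No $\nu\in\gP_K$ has $g$ as a minimizer, so every minimizer has excess risk at least $\Delta-\tau$. Let $\tau\to0$.
\end{proof}

\begin{definition}
A \emph{witness} consists of a nonempty $U\subset\supp\mu$, a number $a>0$ and a finite cover $\gA$ of $\gX$ by nonempty sets, such that
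\[
 \mu(A^a\cap U)\le\frac{\mu(U)}{32K}\qquad\text{for all }A\in\gA .
\]
Its \emph{value} is $a\mu(U)$ and its \emph{length} is $\log|\gA|$. Let $\sW(L)$ be the supremum of the values of witnesses of length at most $L$, or $0$ if there is none.
\end{definition}

Part (b) below combines region growing \citep{leighton} with the disjoint bumps of \citet{bakhvalov}. The blockwise choice of signs is in the spirit of \citet{de}.

\begin{lemma}\label{lem:lower}
Let $L\ge1$.
\begin{enumerate}[(a)]
\item If $p\ge KL+1$, then $\sB(K,p)\ge\sW(L)/2$.
\item If $p\ge\log(9K)$, then $\sB(K,p)\gtrsim L^{-1}\min\{1,\sqrt{p/(K\ell)}\}\,\sW(L)$.
\item $\sQ(K,L)\ge\sW(L)/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a witness $(U,a,\gA)$ of length at most $L$.

(a) Apply Lemma~\ref{lem:decoy} with $g=0$ and the functions $\rho(\cdot,A_1\cup\dots\cup A_K)$, where $A_k\in\gA$. Each has mean at least $\frac{31}{32}a\mu(U)$. For any $K$ points, one of these functions vanishes on all of them.

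(b) \emph{Separated sets.} Put $t=\lceil\log_2(2|\gA|)\rceil$ and $b=a/(t+1)\gtrsim a/L$. Start with $R=U$ and process the sets $A\in\gA$ in turn. If $\mu(A\cap R)<\mu(U)/(2|\gA|)$, delete $A$ from $R$. Otherwise the mass cannot more than double $t$ times in succession, so some $j\in\{1,\dots,t\}$ satisfies
\[
 \mu(A^{(j+1)b}\cap R)\le2\mu(A^{jb}\cap R).
\]
In that case, record $A^{jb}\cap R$ as a \emph{core} and delete $A^{(j+1)b}$ from $R$.

At the end $R$ is empty. Deletions of the first kind remove mass at most $\mu(U)/2$, so the cores have total mass at least $\mu(U)/4$. They are at mutual distance at least $b$, and each has mass at most $\mu(U)/(32K)$. Let $H$ be the power of two in $[2K,4K)$. Merging cores greedily gives disjoint unions $E_1,\dots,E_H$, each of mass between $\mu(U)/(32K)$ and $\mu(U)/(16K)$.

\emph{Bumps.} The functions $\varphi_j=(b/2-\rho(\cdot,E_j))_+$ are positive on disjoint sets, and $\mu\varphi_j\ge\alpha:=b\mu(U)/(64K)$. If $\varphi_j(x)>0$ and $\varphi_k(x')>0$ with $j\ne k$, then $\varphi_j(x)+\varphi_k(x')\le\rho(x,x')$. Hence $f_\sigma=\sum_j\sigma_j\varphi_j$ is in $\Lip$ for all $\sigma\in\{\pm1\}^H$. For $\nu\in\gP_K$, put $v_j=\mu\varphi_j-\nu\varphi_j$. At least $H-K\ge K$ bumps vanish on $\supp\nu$, and these have $v_j\ge\alpha$.

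\emph{Signs.} Let $h\ge1$ be the least power of two with $h\ge H\log(9K)/p$. Then $h\le H$ and $h\le\max\{1,8K\ell/p\}$. Split the indices into blocks of size $h$. Let $\Sigma$ consist of the sign vectors that equal, on each block, a row of a fixed $h\times h$ Hadamard matrix or its negative. Then
\[
 |\Sigma|+1=(2h)^{H/h}+1\le(9K)^{H/h}\le e^p .
\]
By orthogonality, the best signed row has inner product with a block of $v$ at least the Euclidean norm of that block. If the block has $k$ entries that are at least $\alpha$, this norm is at least $\alpha\sqrt k\ge\alpha k/\sqrt h$. Summing over blocks gives
\[
 \max_{\sigma\in\Sigma}(\mu f_\sigma-\nu f_\sigma)\ge\Delta:=\alpha K/\sqrt h .
\]
Apply Lemma~\ref{lem:decoy} with $g=0$ and the functions $f_\sigma-\mu f_\sigma+\Delta$, $\sigma\in\Sigma$.

(c) Take $\Phi=(\rho(\cdot,A))_{A\in\gA}$. Suppose $\Phi(x)$ and $\Phi(x')$ lie in one open ball of radius $a/2$, and $x\in A$. Then $x'\in A^a$. The preimages of $K$ such balls therefore cover at most $1/32$ of the mass of $U$, and $e_K(\Phi_\#\mu)\ge\frac a2\cdot\frac{31}{32}\mu(U)$.
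\end{proof}

\section{Construction of the clustering}

We now show that the absence of expanding cells produces a witness. The argument borrows from expander decomposition \citep{kannan}, from the overlapping search tree of \citet{indyk}, and from the greedy clustering of \citet{mettu}.

\begin{lemma}\label{lem:dich}
Let $U\subset\supp\mu$ be nonempty, $a>0$ and $s\ge1$. Either $U$ contains a $(2a,s)$-expanding set of mass at least $\frac78\mu(U)$, or $\gX$ is covered by at most $5e^s$ sets $A$ with $\mu(A^a\cap U)\le\frac78\mu(U)$.
\end{lemma}
\begin{proof}
Normalize so that $\mu(U)=1$, and suppose the first alternative fails. Put $U_0=U$. As long as $\mu(U_{j-1})\ge7/8$, the set $U_{j-1}$ is not expanding. So it has a nonempty subset $A_j$ for which $\alpha_j=\mu(A_j^{2a}\cap U_{j-1})$ satisfies
\[
 \alpha_j\le1/2,\qquad \alpha_j<e^s\mu(A_j).
\]
Put $U_j=U_{j-1}\setminus A_j$. When the process stops, $R=\bigcup_jA_j$ has mass greater than $1/8$, and $\sum_j\alpha_j\le e^s$.

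Group the indices so that the $\alpha_j$ sum to at most $1/2$ in each group. By merging groups with sums at most $1/4$, we can use at most $4e^s+1$ groups. Let $G$ be the union of the $A_j$ in one group. The sets $U\setminus U_{j-1}$ are nested and have mass at most $1/8$, so $\mu(G^{2a}\cap U)\le1/2+1/8$.

The sets $G^a$, together with $\gX\setminus R^a$, cover $\gX$. We have $(G^a)^a\subset G^{2a}$, while $(\gX\setminus R^a)^a$ is disjoint from $R$. There are at most $4e^s+2\le5e^s$ sets.
\end{proof}

\begin{lemma}\label{lem:cluster}
There is a universal $c_0\ge1$ such that the following hold.
\begin{enumerate}[(a)]
\item For $s\ge1$, every nonempty $U_0\subset\supp\mu$ has a partition into at most $M$ sets $C_i$ that are $(r_i,s)$-expanding, with admissible radii, such that
\[
 \sum_i\mu(C_i)r_i\le4\ell\,\sW(c_0\ell s)+3\eps\mu(U_0).
\]
\item If $\log(|\supp\mu|+1)\le\ell$, then $e_M(\mu)\le8\ell\,\sW(\ell)+3\eps$.
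\end{enumerate}
\end{lemma}
\begin{proof}
(a) While $\mu(U_{i-1})>\eps\mu(U_0)$, let $r_i$ be the least admissible radius for which $U_{i-1}$ contains an $(r_i,s)$-expanding set $C_i$ of mass at least $\mu(U_{i-1})/(40K)$. The largest radius always qualifies. Put $U_i=U_{i-1}\setminus C_i$. This takes at most $\lceil40K\log(1/\eps)\rceil$ steps. The remainder, if nonempty, is one more cell with the largest radius. The remainder and the cells of radius $\eps$ contribute at most $3\eps\mu(U_0)$ to the sum.

Suppose $r_i>\eps$, and put $U=U_{i-1}$ and $a=r_i/4$. We build a witness, starting from the cover $\{\gX\}$. Suppose a member $A$ is such that $U'=A^a\cap U$ has mass greater than $\mu(U)/(32K)$. Since $\frac78\cdot\frac1{32}>\frac1{40}$, the minimality of $r_i$ excludes the first alternative of Lemma~\ref{lem:dich} for $U'$. Replace $A$ by its nonempty intersections with the sets $A'$ of the second alternative. These satisfy
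\[
 \mu((A\cap A')^a\cap U)\le\mu((A')^a\cap U')\le\tfrac78\mu(U').
\]
The recursion has depth $O(\log(32K))$ and branching at most $5e^s$. It ends in a witness of length at most $c_0\ell s$. Hence $r_i\,\mu(U_{i-1})\le4\sW(c_0\ell s)$.

For every greedy step but the last, $\mu(C_i)/\mu(U_{i-1})\le\log(\mu(U_{i-1})/\mu(U_i))$. The sum of these ratios over all greedy steps is thus at most $1+\log(1/\eps)\le\ell$. This proves (a).

(b) Run the same procedure on $\supp\mu$, with ``of diameter less than $r_i$'' in place of ``$(r_i,s)$-expanding''. If $r_i>\eps$, put $U=U_{i-1}$ and $a=r_i/8$. For $u\in U$, the set $\{u\}^{2a}\cap U$ has diameter less than $r_i/2$, so its mass is less than $\mu(U)/(40K)$. The balls $\{u\}^a$, together with $\gX\setminus U^a$ if it is nonempty, therefore form a witness of length at most $\ell$. So $r_i\,\mu(U_{i-1})\le8\sW(\ell)$. Sum as before, and choose one point from each cell as a centre.
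\end{proof}

\section{From overfitting a sample to defeating every distilled set}

The next proposition is the source of the factor $1+\eta$. Its proof uses per-sample mutual information \citep{russo,bu}, Maurey's averaging \citep{pisier}, and compression by rejection sampling \citep{harsha}.

\begin{proposition}\label{prop:boost}
There is a universal $c_1\ge2c_0$ such that the following holds. Let $\theta\in(0,1/2)$ and $s\ge1$. Let the cells of a scheme $\gS$ form a $1$-clustering of cost $q_1$. Take also an $s$-clustering with $M'$ cells and cost $q$. Suppose that $\gS$ is $n$-dense for both clusterings, and that
\begin{equation}\label{eq:cond}
 n\ge\frac{K+M'\ell}{\theta^3},\qquad 1+\frac pn\le\theta^2s,\qquad c_1K\ell s\le\theta^4p .
\end{equation}
Then
\[
 (1-\theta)\,\sD(\gS,p)\le\sB(K,p)+O\big(\theta\ell(q+q_1)\big).
\]
\end{proposition}

\begin{proof}
Let $r$ be the radius function of the $s$-clustering, and let $\gamma$ be the probability measure $r\mu/q$. It is a mixture of the conditional laws of $\mu$ on the cells of that clustering. We write $\|\cdot\|_k$ for the norm of $L^k(\gamma)$. The letters $C_i,w_i,n_i$ refer to the scheme. Fix an architecture $\gF$ of size $p$. Adding constants does not change $\mu f-\hat\mu f$, so we may assume that all its members take values in $[0,1]$.

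\medskip\noindent\textbf{Step 1.} (\emph{Aligning the medians.})
Sort the members of $\gF$ by their medians on the $M'$ cells, rounded down to multiples of $\eps$. There are at most $(2/\eps)^{M'}\le e^{M'\ell}$ classes. Apply Lemma~\ref{lem:conc}(a) to the maxima of $\mu f-\hat\mu f$ over the classes. By \eqref{eq:cond}, some class $\gF'$ satisfies
\begin{equation}\label{eq:V}
 V:=\E\max_{f\in\gF'}(\mu f-\hat\mu f)\ge\E\max_{f\in\gF}(\mu f-\hat\mu f)-O(\theta q_1).
\end{equation}
Note that $V\ge0$. Let $\hat f\in\gF'$ attain the maximum, with ties broken in a fixed order. Let $P$ be its law and $\bar f=\E\hat f\in\Lip$. For any $f\in\Lip$, define on $\supp\mu$
\[
 u_f=(f-\bar f)/r .
\]
Let $\zeta$ be the function that equals the common rounded median on each cell, and put $Z_f=|f-\zeta|/r$. Since $\eps\le r$, Proposition~\ref{prop:tail} gives $\int e^{s(Z_f-2)_+/2}\,\mathrm d\gamma\le2$ for $f\in\gF'$. Also $|u_f|\le Z_f+\E Z_{\hat f}$. By convexity,
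\begin{equation}\label{eq:tail}
 \int e^{s(|u_f|-4)_+/4}\,\mathrm d\gamma\le2,\quad\text{and hence}\quad\|u_f\|_k\lesssim k\qquad(f\in\gF',\ k\ge1).
\end{equation}

\medskip\noindent\textbf{Step 2.} (\emph{One point has little influence.})
For $y\in C_i$, let $P_y$ be the law of $\hat f$ given $Y_{ij}=y$. By symmetry, it does not depend on $j$. For any family $(R_y)$ of finitely supported laws on $\Lip$, put
\[
 \val(R)=-\int\E_{f\sim R_y}[u_f(y)]\,\gamma(\mathrm dy).
\]
Since $V=\mu\bar f-\sum_iw_i\E\hat f(Y_{i1})$, the family $(P_y)$ has value $V/q$.

The $n$-density of $\gS$ says that $\gamma\le n^{-1}\sum_in_i\mu_{C_i}$. For independent variables $Y_{ij}$, the mutual informations $I(\hat f;Y_{ij})$ sum to at most the entropy of $\hat f$. Therefore
\begin{equation}\label{eq:info}
 \int\KL(P_y\|P)\,\gamma(\mathrm dy)\le\frac1n\sum_{i,j}I(\hat f;Y_{ij})\le\frac pn .
\end{equation}
For fixed $x$, the variable $u_{\hat f}(x)$ is centred. Its conditional expectations given the individual $Y_{ij}$ are its projections onto mutually orthogonal subspaces. So their second moments sum to at most $\E u_{\hat f}(x)^2$. Integrating over $x$ and using \eqref{eq:tail} gives
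\begin{equation}\label{eq:bessel}
 \int\big\|\E_{f\sim P_y}u_f\big\|_2^2\,\gamma(\mathrm dy)\lesssim\frac1n .
\end{equation}
Let $\Pi$ be the joint law of $y\sim\gamma$ and $f\sim P_y$. Apply the inequality $\E_\Pi\phi\le\KL(\Pi\|\gamma\otimes P)+\log\E_{\gamma\otimes P}e^\phi$ to the exponent in \eqref{eq:tail}. With \eqref{eq:info} and \eqref{eq:cond}, it yields
\begin{equation}\label{eq:ui}
 \E_\Pi(|u_f(y)|-4)_+\le\frac4s\Big(\frac pn+\log2\Big)\le4\theta^2 .
\end{equation}
Since $u_{\bar f}=0$, replacing $f$ by $\bar f$ on an event of probability $\delta$ changes the value by at most $4\delta+4\theta^2$.

\medskip\noindent\textbf{Step 3.} (\emph{Truncation.})
Call a pair $(y,f)$ \emph{heavy} if $P_y(f)>e^sP(f)$. The negative part of $\log(P_y(f)/P(f))$ has $\Pi$-mean at most $1$. By \eqref{eq:info} and Markov's inequality,
\[
 \Pi(\text{heavy})\le(1+p/n)/s\le\theta^2 .
\]
Call $y$ \emph{good} if
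\[
 P_y\{f:(y,f)\text{ is heavy}\}\le\theta\qquad\text{and}\qquad\|\E_{f\sim P_y}u_f\|_2\le\theta/\sqrt K .
\]
By \eqref{eq:bessel} and \eqref{eq:cond}, the other points have $\gamma$-mass at most $\theta+O(K/(n\theta^2))=O(\theta)$. Replace $f$ by $\bar f$ whenever $(y,f)$ is heavy or $y$ is not good, and call the resulting laws $P'_y$. Then
\[
 \val\big((P'_y)_y\big)\ge V/q-O(\theta),\qquad P'_y\le2e^s\bar P'\ \text{ for all }y,
\]
where $\bar P'=\frac12(P+\delta_{\bar f})$. Moreover, for every $y$,
\begin{equation}\label{eq:mean}
 \E_{f\sim P'_y}u_f=v_y+v'_y,\qquad\|v_y\|_2\le\theta/\sqrt K,\qquad\|v'_y\|_\ell\lesssim\theta\ell .
\end{equation}
For good $y$, take $v_y=\E_{P_y}u_f$ and $v'_y=-\E_{P_y}[u_f\mathbf 1_{\text{heavy}}]$, and use \eqref{eq:tail}. For other $y$, take both to be zero.

\medskip\noindent\textbf{Step 4.} (\emph{Averaging.})
Let $T=\lceil\ell/\theta^4\rceil$. Given $y$, let $h\in\Lip$ be the average of $T$ independent draws from $P'_y$. Averaging leaves the value unchanged, and by convexity \eqref{eq:ui} holds for $(y,h)$. Symmetrization, Khintchine's inequality in $L^\ell(\gamma)$ and \eqref{eq:tail} give, for each $y$,
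\[
 \E\big\|u_h-\E_{f\sim P'_y}u_f\big\|_\ell\le2\sqrt{\ell/T}\,\max_{f\in\gF'}\|u_f\|_\ell\lesssim\theta^2\ell .
\]
Call $h\in\Lip$ \emph{flat} if $u_h=v+v'$ with $\|v\|_2\le\theta/\sqrt K$ and $\|v'\|_\ell\le c_2\theta\ell$. For a suitable universal $c_2$, \eqref{eq:mean} and Markov's inequality show that $h$ is flat with probability at least $1-\theta$. If it is not, replace it by $\bar f$, which is flat. The resulting laws $P''_y$ are supported on flat functions and satisfy
\[
 \val\big((P''_y)_y\big)\ge V/q-O(\theta),\qquad P''_y\le\Gamma\bar P'',\qquad\Gamma=2(2e^s)^T .
\]
Here $\bar P''$ is the equal mixture of $\delta_{\bar f}$ and the law of an average of $T$ independent draws from $\bar P'$. It does not depend on $y$.

\medskip\noindent\textbf{Step 5.} (\emph{A small dictionary.})
Draw one list of $N=\lceil\Gamma\log(1/\theta)\rceil$ independent functions from $\bar P''$. Each $y$ goes through the list and accepts an entry $h$ with probability $P''_y(h)/(\Gamma\bar P''(h))$. Let $h_y$ be the first entry it accepts, or $\bar f$ if there is none. Some entry is accepted with probability $1-(1-1/\Gamma)^N\ge1-\theta$, which is the same for all $y$. Conditionally on this, $h_y$ has law $P''_y$. Hence there is an outcome in which all $h_y$ are flat and
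\begin{equation}\label{eq:dip}
 \int\big(\bar f(y)-h_y(y)\big)\,\mu(\mathrm dy)=-q\int u_{h_y}(y)\,\gamma(\mathrm dy)\ge(1-\theta)V-O(\theta q).
\end{equation}
Fix such an outcome and put $\gH=\{h_y:y\in\supp\mu\}$. Then $\log|\gH|\le\log(N+1)\lesssim\ell s/\theta^4$.

\medskip\noindent\textbf{Step 6.} (\emph{The hard architecture.})
Define
\[
 g=\min_{h\in\gH}h,\qquad\gG=\big\{\min(h_1,\dots,h_K):h_1,\dots,h_K\in\gH\big\}.
\]
These functions are in $\Lip$. If $c_1$ is large enough, the last condition in \eqref{eq:cond} gives $|\gG|+1\le e^p$. Since $g(y)\le h_y(y)$, inequality \eqref{eq:dip} gives
\[
 \mu g\le\mu\bar f-(1-\theta)V+O(\theta q).
\]
For $f=\min_kh_k\in\gG$, write $u_{h_k}=v_k+v'_k$ as in the definition of flatness. Since $K^{1/\ell}\le e$,
\[
 \mu\bar f-\mu f\le q\int\max_k|u_{h_k}|\,\mathrm d\gamma
 \le q\Big(\sum_k\|v_k\|_2^2\Big)^{1/2}+q\Big(\sum_k\|v'_k\|_\ell^\ell\Big)^{1/\ell}\lesssim\theta\ell q .
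\]
Finally, given any $z_1,\dots,z_K\in\gX$, choose $h_k\in\gH$ with $h_k(z_k)=g(z_k)$. Then $\min_kh_k$ agrees with $g$ at all of these points. Lemma~\ref{lem:decoy} yields
\[
 \sB(K,p)\ge(1-\theta)V-O(\theta\ell q).
\]
Combine this with \eqref{eq:V} and take the supremum over $\gF$.
\end{proof}

\section{Proofs of the theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_3$ and $c_4$ be large universal constants, and put
\[
 \theta=\frac{\eta}{c_3\ell^3},\qquad p_0=\frac{2c_1K\ell}{\theta^6},\qquad n=c_4\ell^6p_0=O(K\eta^{-6}\ell^{25}).
\]
We construct a scheme $\gS$ with two properties.
\begin{enumerate}[(P1)]
\item Its cells form a $1$-clustering of cost $q_1\lesssim\ell^2\sW(c_0\ell)+\eps$, and $\gS$ is $n$-dense for this clustering.
\item For every $s\ge1$, $\gS$ is $n$-dense for some $s$-clustering with $O(K\ell^2)$ cells and cost $q\lesssim\ell\,\sW(c_0\ell s)+\eps$.
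\end{enumerate}

\noindent\textbf{Step 1.} (\emph{The scheme.})
There are finitely many clusterings with at most $M$ cells, and their costs lie in $[\eps,2]$. For each $t\in\{\eps,2\eps,4\eps,\dots\}\cap[\eps,4]$, choose among those of cost at most $t$ one that is an $s$-clustering for the largest range of $s$. These ranges are nested, so the choice is possible. This gives a list of $O(\ell)$ clusterings. For each $s\ge1$, the list contains an $s$-clustering whose cost is at most twice the cost in Lemma~\ref{lem:cluster}(a).

Let $\psi$ be the sum of the functions $r/q$ over the list. Then $\mu\psi=O(\ell)$ and $\eps/2\le\psi\lesssim\ell/\eps$. Split $\supp\mu$ into $O(\ell)$ sets, on each of which $\psi$ varies by a factor of at most $2$. Apply Lemma~\ref{lem:cluster}(a) with $s=1$ to each set. The result is a $1$-clustering $(C_i,r_i)$ with $O(K\ell^2)$ cells and cost $q_1$ as in (P1). Take these cells, with
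\[
 n_i=\big\lceil nw_i\big(r_i/q_1+\max_{C_i}\psi\big)\big\rceil .
\]
Then (P1) and (P2) hold, and $|\gS|\le n(1+2\mu\psi)+O(K\ell^2)=O(n\ell)$.

\medskip\noindent\textbf{Step 2.} (\emph{Small models.})
Let $\log(9K)\le p\le p_0$. Lemma~\ref{lem:lower}(b) gives
\[
 \sqrt p\;\sW(c_0\ell)\lesssim\ell\max\{\sqrt p,\sqrt{K\ell}\}\,\sB(K,p)\le\ell\sqrt{p_0}\,\sB(K,p).
\]
By Lemma~\ref{lem:conc}(a) and (P1),
\[
 \sD(\gS,p)\lesssim q_1\sqrt{p/n}\lesssim\sqrt{p_0/n}\,\big(\ell^3\sB(K,p)+\eps\big).
\]
For large $c_4$, it follows that $\sD(\gS,p)\le\sB(K,p)+\eps$.

\medskip\noindent\textbf{Step 3.} (\emph{Large models.})
Let $p\ge p_0$ and $s=\theta^4p/(c_1K\ell)$. Then $\theta^2s=2p/p_0\ge1+p/n$, and in particular $s\ge1$. Take the $s$-clustering from (P2). All three conditions in \eqref{eq:cond} hold. Since $Kc_0\ell s+1\le p/2+1\le p$, Lemma~\ref{lem:lower}(a) gives
\[
 \sW(c_0\ell)\le\sW(c_0\ell s)\le2\sB(K,p).
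\]
Thus $q+q_1\lesssim\ell^2\sB(K,p)+\eps$, and Proposition~\ref{prop:boost} gives
\[
 (1-\theta)\sD(\gS,p)\le\big(1+O(\theta\ell^3)\big)\sB(K,p)+O(\theta\ell\eps).
\]
For large $c_3$, this implies the second inequality in \eqref{eq:main}. The first is Proposition~\ref{prop:erm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Put $s_1=\max\{1,p/(2c_0K\ell)\}$ and $L=c_0\ell s_1=\max\{c_0\ell,p/(2K)\}\le s$. Lemma~\ref{lem:cluster}(a) gives an $s_1$-clustering with at most $M$ cells and cost $q\le4\ell\,\sW(L)+3\eps$.

Take these cells with $n_i=\lceil Mw_ir_i/q\rceil$. This scheme is $M$-dense and has at most $2M=K'$ points. Use Lemma~\ref{lem:conc}(a) if $p\le K$. Otherwise use Lemma~\ref{lem:conc}(b), noting that $p/(Ms_1)=O(1)$. In both cases $\sB(K',p)\le\sD(\gS,p)\lesssim\beta q$. By Lemma~\ref{lem:lower}(c), $\sW(L)\le4\sQ(K,s)$. This proves the first inequality.

For the second, take features $\phi_1,\dots,\phi_N$ with $N\le e^s$. Represent each cell by its vector of medians. By Proposition~\ref{prop:tail} and Jensen's inequality,
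\[
 \int\max_j|\phi_j-\med\phi_j|\,\mathrm d\mu_{C_i}\le r_i\Big(1+\frac{2\log(2N)}{s_1}\Big)\lesssim\ell r_i .
\]
Hence $\sQ(K',s)\lesssim\ell q\lesssim\ell^2\sW(L)+\ell\eps$. If $L=p/(2K)$, Lemma~\ref{lem:lower}(a) gives $\sW(L)\le2\sB(K,p)$. If $L=c_0\ell$, Lemma~\ref{lem:lower}(b) gives $\beta\sW(L)\lesssim\ell^{3/2}\sB(K,p)$. Either bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Use $\ell=\log(9Km/\eps)$ throughout. Each cell of Algorithm~\ref{alg}, as a subset of $\supp\mu$, has diameter less than its radius. So the cells form an $s$-clustering for every $s$. There are $O(M\ell)=O(K\ell^2)$ of them. Since $r(x)\le\eps+4\min_j\rho(x,z_j)$, Lemma~\ref{lem:cluster}(b) bounds the cost by
\[
 40\,e_M(\mu)+\eps\lesssim\ell\,\sW(\ell)+\eps .
\]
The scheme is $n$-dense for this clustering, so it satisfies (P1) and (P2). Steps 2 and 3 of the proof of Theorem~\ref{thm:main} use only these properties, and give \eqref{eq:main}. The number of points is at most $n+O(K\ell^2)$.

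Restricting the centres to $\supp\mu$ at most doubles the quantization error. Local search approximates metric $k$-median within any fixed factor greater than $3$ in polynomial time \citep{arya}. This implements the second line of the algorithm. The other lines clearly take polynomial time.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(a) Constants here may depend on $\mu$. Take $\eps=K^{-1-1/k}$. The support has $t$-nets of size $O(t^{-k})$, so $\sQ(J,s)\le e_J(\mu)\lesssim J^{-1/k}$ for all $J$ and $s$. The first inequality of Theorem~\ref{thm:formula}, applied with a budget of order $K/\ell$, gives the upper bound.

For the lower bound, let $t$ be a small multiple of $(K')^{-1/k}$. Take as features the distances to a $t$-net of the support. There are $O(K')\le e^s$ of them, and $\|\Phi(x)-\Phi(x')\|_\infty\ge\rho(x,x')-2t$ on the support. The preimage of a ball of radius $t$ thus meets the support in a set of diameter at most $4t$, whose mass is at most $1/(2K')$. So $\sQ(K',s)\ge t/2$, and the second inequality of Theorem~\ref{thm:formula} applies.

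(b) By concentration on the sphere, each $f\in\Lip$ is sub-Gaussian with variance parameter $O(1/d)$. For the scheme with one cell and $K$ points, this gives $\sD\lesssim\min\{1,\sqrt{p/(Kd)}\}$.

For the lower bound, take $\eps=1/(Kd)$ and $j=\lfloor\min\{s,d\}/2\rfloor$. Use the linear features given by a $1/2$-net of the unit sphere of $\R^j\subset\R^d$. There are at most $5^j\le e^s$ of them. The preimage of a ball of radius $t$ projects to a subset of $\R^j$ of diameter at most $4t$. The projection of $\mu$ has density at most $O(d)^{j/2}$, so the preimage has mass at most $O(t\sqrt{d/j})^j$. Since $\log(2K')\lesssim\ell\lesssim j$, we get $\sQ(K',s)\gtrsim\sqrt{j/d}$. Finally, $\beta\sqrt{j/d}\gtrsim\min\{1,\sqrt{p/(Kd)}\}$, and Theorem~\ref{thm:formula} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Fix $f_0\in\gF$. By Carath\'eodory's theorem, a probability measure on at most $|\gF|\le K$ points matches the means of all the differences $f-f_0$.

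(b) Take $\gF=\{0,\ \rho(\cdot,\supp\nu)-\tau\}$ and let $\tau\to0$.

(c) We first show that $\sB(K,d)\lesssim(dK)^{-1/2}$. Identify the cube with $\mathbb F_2^d$ and put $k=\lfloor d/8\rfloor$. Let $G$ be the span of $k$ independent uniform vectors. Each nonzero $S$ lies in $G^\perp$ with probability $2^{-k}$. For a small constant $\delta$, with probability at least $1/2$ no nonzero $S$ of weight at most $\delta d$ lies in $G^\perp$. Condition on this event.

The Walsh coefficients $f_S$ of $f\in\Lip$ satisfy $\sum_S|S|f_S^2\le1/(4d)$. The average of $f$ over a uniform coset of $G$ has mean $\mu f$, and its variance is
\[
 \E\sum_{S\in G^\perp\setminus\{0\}}f_S^2\le2^{1-k}\sum_{|S|>\delta d}f_S^2\lesssim2^{-k}d^{-2}.
\]
Let $\nu\in\gP_K$ be the average of the uniform measures on $K2^{-k}$ independent cosets of this kind, each with its own $G$. Bernstein's inequality gives, for $|\gF|\le e^d$,
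\[
 \E\max_{f\in\gF}(\mu f-\nu f)\lesssim(dK)^{-1/2}+d2^k/K\lesssim(dK)^{-1/2}.
\]
Since $\E\nu=\mu$, the proof of Proposition~\ref{prop:erm} gives the claim.

Now take a scheme with $n\le dK$ points, as otherwise there is nothing to prove. Call its samples $Y_1,\dots,Y_n$ and their weights $a_1,\dots,a_n$. Given its cell, a uniform point of the cube has entropy at least $d\log2-\log n\ge\frac13d\log2$. Call the coordinate $Y_{l,t}$ \emph{balanced} if its entropy is at least $\frac16\log2$. By subadditivity of entropy, there are at least $d/12$ indices $t$ for which the samples with balanced $Y_{l,t}$ have total weight at least $1/12$.

For such $t$, the sum of $a_lY_{l,t}$ over these samples has variance $\Omega(1/n)$, by the Cauchy--Schwarz inequality. Its fourth central moment is at most a constant times the square of its variance. Apply the Paley--Zygmund inequality to the difference of two independent copies. It shows that the sum is at distance $\Omega(n^{-1/2})$ from any given number with probability $\Omega(1)$. Conditioning on the other samples, we find that $v=\sum_la_lY_l$ has $|v_t|=\Omega(n^{-1/2})$ with probability $\Omega(1)$. Hence, for some $\Delta=\Omega(n^{-1/2})$, the event $\|v\|_1>2d\Delta$ has probability $\Omega(1)$.

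Let $\gF$ consist of $0$ and the functions $\langle\sigma,x\rangle/(2d)+\Delta$ with $\sigma\in\{\pm1\}^d$. This is an architecture of size $d$, and its excess risk equals $\Delta$ on that event. The hypothesis therefore forces $n^{-1/2}\lesssim(dK)^{-1/2}$, that is, $n\gtrsim K\log K$.
\end{proof}

\end{document}
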